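\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\RR{\mathbb R}\def\ZZ{\mathbb Z}\def\EE{\mathbb E}\def\PP{\mathbb P}
\def\Ab{\mathbf A}\def\Ib{\mathbf I}\def\Pb{\mathbf P}\def\Qb{\mathbf Q}\def\Mb{\mathbf M}
\def\xb{{\bm x}}\def\yb{{\bm y}}\def\zb{{\bm z}}\def\wb{{\bm w}}\def\gb{{\bm g}}\def\eb{{\bm e}}
\def\bX{{\bm X}}\def\one{\mathbf 1}\def\beps{{\bm\epsilon}}\def\bzeta{{\bm\zeta}}
\def\bphi{{\bm\varphi}}\def\bDelta{{\bm\Delta}}
\def\cN{\mathcal N}\def\cJ{\mathcal J}\def\cD{\mathcal D}\def\cU{\mathcal U}\def\cE{\mathcal E}
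\def\dd{\mathrm d}\def\la{\langle}\def\ra{\rangle}
\def\tmix{t_{\rm mix}}\def\av{{\rm av}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{Laplacian Smoothing Can Create a Phase Transition\\ in Langevin Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laplacian smoothing stochastic gradient Langevin dynamics (LS-SGLD) uses a circulant preconditioner of condition number at most $1+4\sigma$. In continuous time, this costs at most the same factor in the mixing rate. We show that the algorithm itself obeys no such bound. For every $\sigma>0$ and every compact range of step sizes in $(0,1/2]$, we construct a symmetric target in $\RR^d$ that is a product of i.i.d.\ blocks of fixed size. Its logarithmic Sobolev constant is at most $5$, and the Hessian of its potential lies between $-\varepsilon$ and $1+\varepsilon$. On this target, SGLD and the smoothed diffusion mix in time $O(\log d)$. So does LS-SGLD if each block is stored contiguously. However, for all but an exponentially small fraction of the orderings of the coordinates, LS-SGLD spontaneously breaks the symmetry of the target and needs $e^{\Theta(d)}$ steps, even with exact gradients. The cause is a ferromagnetic interaction between independent blocks, which appears only when smoothing and time discretization are combined.
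\end{abstract}

\section{Introduction}
Bayesian learning requires samples from a posterior $\pi\propto e^{-f(\xb)}$ on $\RR^d$. A common way to produce them is Stochastic Gradient Langevin Dynamics (SGLD) \citep{welling}, which iterates
\begin{align}\label{eq:sgld}
\xb_{t+1}=\xb_t-\eta\gb_t+\sqrt{2\eta}\,\beps_t .
\end{align}
Here $\eta$ is the step size, $\gb_t$ estimates $\nabla f(\xb_t)$, and the $\beps_t$ are independent standard Gaussian vectors. To damp the error in $\gb_t$, \citet{wang} combined \eqref{eq:sgld} with the Laplacian smoothing of \citet{osher}. Their algorithm, LS-SGLD, places the coordinates on a cycle with discrete Laplacian $\mathbf L$ and sets $\Ab_\sigma=\Ib-\sigma\mathbf L$. It then multiplies $\gb_t$ by $\Ab_\sigma^{-1}$ and $\beps_t$ by $\Ab_\sigma^{-1/2}$.
\medskip

\noindent The analysis of \citet{wang} exhibits a trade-off: smoothing improves the bound on the discretization error and worsens the bound on the mixing rate. The loss is mild, since $\Ib\preceq\Ab_\sigma\preceq(1+4\sigma)\Ib$ limits it to a factor $1+4\sigma$ for every ordering of the coordinates. But this mixing rate belongs to the continuous-time process. At a fixed step size, LS-SGLD is a Markov chain with its own stationary law, and its burn-in is the time it takes to reach that law. This leads to the question: \emph{if SGLD and the smoothed diffusion both mix rapidly, must LS-SGLD mix rapidly as well?}
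\medskip

\noindent The most favorable case seems to be a product of many identical blocks of fixed size. SGLD with exact gradients then runs independent copies of one chain, and mixes in $O(\log d)$ steps. The smoothed diffusion couples the motions of the blocks, but they remain independent in equilibrium, and it mixes in time $O(\log d)$ too. In this paper, we show that the answer is negative even here. Smoothing and discretization together make the blocks interact in equilibrium, and the interaction can be strong enough to order them, as in a magnet.

\subsection{Our Contributions}
Our results are as follows.
\begin{itemize}
\item We compute the interaction that LS-SGLD induces between independent Gaussian coordinates. For a suitable odd statistic, we prove that it is ferromagnetic for every $\sigma>0$ and every $\eta\in(0,1/2]$.
\item We construct an almost log-concave product target on which this interaction breaks the symmetry $\xb\mapsto-\xb$. For almost every ordering of the coordinates, LS-SGLD has mixing time $e^{\Theta(d)}$. One target works for all $\eta\in[\varepsilon,1/2]$, where $\varepsilon>0$ is arbitrary.
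\item On the same target, we prove $O(\log d)$ mixing if the smoothing is weak or absent, if time is continuous, or if the blocks are stored contiguously. Thus the order in which the parameters are flattened into a vector can decide between logarithmic and exponential mixing.
\end{itemize}

\subsection{Additional Related Work}
Circulant preconditioning of Langevin dynamics is known in lattice field theory as Fourier acceleration. In that literature, a finite step size is treated perturbatively as a change of the action \citep{batrouni,kronfeld}. \citet{hird} showed that a preconditioner can be counterproductive by increasing the condition number. For $\Ab_\sigma$ that effect is at most a factor $1+4\sigma$.

Mixing of the Langevin algorithm to its own stationary law was settled for convex potentials by \citet{altschuler}. \citet{vempala} proved rapid mixing under the assumption that this stationary law satisfies a logarithmic Sobolev inequality. Reflection couplings give contraction for non-convex potentials \citep{eberle,eberlemajka}, and \citet{eberle} applied them componentwise to weakly interacting systems. Our upper bounds adapt that method.

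The exponential lower bounds we know of have other causes. In \citet{bandeira} and \citet{daeijavad}, the barrier is already present in the target. In \citet{cao}, the drift is wrong on a set of tiny Gaussian mass; we also place a perturbation on such a set. In \citet{bourabee}, a splitting scheme with momentum has an attracting cycle even without noise. In our example the gradients may be exact, the noiseless iteration converges to the origin, and the unsmoothed algorithm is fast at every step size in $(0,1/2]$. The closest result in spirit is that of \citet{desa}, who showed that asynchronous execution can slow a Gibbs sampler exponentially on a suitably coupled model. To our knowledge, a preconditioner of bounded condition number was not known to have such an effect on the Langevin algorithm.

\subsection{Organization}
Section~\ref{sec:alg} describes the algorithms and the interaction they induce. Section~\ref{sec:main} states the mixing bounds, and Section~\ref{sec:target} constructs the target. Section~\ref{sec:concl} concludes. The main proofs are in the appendices.

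\subsection{Notations}
Matrices and vectors are in bold. Coordinates are indexed by the cycle $\ZZ_d$, with graph distance $\dist$. We write $\one$ for the all-one vector, $\odot$ for the entrywise product, and $[N]=\{1,\dots,N\}$. Scalar functions act on vectors entrywise. For $\wb\in\RR^N$ we put $\bar w=N^{-1}\sum_bw_b$, and for $\xb\in\RR^d$ we put $\|\xb\|_\av=d^{-1/2}\|\xb\|_2$. Fourier coefficients are $\widehat F(j)=(2\pi)^{-1}\int_{-\pi}^{\pi}F(\theta)e^{-\mathrm ij\theta}\dd\theta$. The constants $c,C>0$ may change from line to line, but never depend on the number of blocks or on the ordering. The inverse temperature is $1$.

\section{Algorithms}\label{sec:alg}
\subsection{Laplacian Smoothing Langevin Dynamics}
For $\sigma\ge0$ we have $(\Ab_\sigma\xb)_i=(1+2\sigma)x_i-\sigma x_{i-1}-\sigma x_{i+1}$. Set $\Pb=\Ab_\sigma^{-1}$ and $\Qb=\Ib-\eta\Pb$. The smoothed diffusion (LS-LD) and LS-SGLD are
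\begin{align}
\dd\bX_t&=-\Pb\nabla f(\bX_t)\dd t+\sqrt2\,\Pb^{1/2}\dd\bm B_t,\label{eq:lsld}\\
\xb_{t+1}&=\xb_t-\eta\Pb\big(\nabla f(\xb_t)+\bzeta_t\big)+\sqrt{2\eta}\,\Pb^{1/2}\beps_t,\label{eq:lssgld}
\end{align}
where $\bzeta_t$ is the gradient error. The choice $\sigma=0$ gives SGLD. We assume the following throughout.

\begin{assumption}[Gradient error]\label{as:noise}
The $\bzeta_t$ are i.i.d., symmetric, and independent of $(\beps_t)$. They satisfy $\|\bzeta_t\|_\av\le\omega$ for some $\omega\in[0,1]$.
\end{assumption}

\noindent This covers exact gradients. It also covers mini-batches from components $f_i(\xb)=f(\xb)+\la\bm a_i,\xb\ra$, where the $\bm a_i$ form a symmetric family with $\|\bm a_i\|_\av\le\omega$.

\begin{definition}[Mixing time]
The mixing time $\tmix$ of \eqref{eq:lsld} or \eqref{eq:lssgld} is the first time at which the process, from every initial point with $\|\xb\|_\av\le1$, is within total variation distance $1/4$ of its own stationary law.
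\end{definition}

\noindent The stationary law of \eqref{eq:lsld} is $\pi$ \citep[Proposition 1]{wang}. For \eqref{eq:lssgld} we have the following.

\begin{proposition}\label{prop:harris}
Suppose that $\sup_\xb\|\nabla f(\xb)-\xb\|_\av\le1$ and $\eta\in(0,1/2]$. Then \eqref{eq:lssgld} has a unique stationary law $\widehat\pi$. Moreover, $\int\|\xb\|_\av\dd\widehat\pi\le C$ and $\tmix\le e^{Cd}$, where $C$ depends only on $\sigma$ and $\eta$. If $f$ is even, then $\widehat\pi$ is symmetric.
\end{proposition}

\subsection{Product Targets and Their Layouts}
Let $V:\RR^k\to\RR$ be invariant under permutations of its arguments, and let $d=kN$. A \emph{layout} is a map $\tau:\ZZ_d\to[N]$ whose fibers $I_b=\tau^{-1}(b)$ all have size $k$. It records which positions of the parameter vector hold block $b$. We consider
\begin{align}\label{eq:product}
f(\xb)=\sum_{b=1}^NV(\xb_{I_b}).
\end{align}
Changing the layout only relabels the coordinates of $\pi$, but it changes which of them are neighbors for $\Ab_\sigma$.

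\begin{definition}[Layouts]
A layout is \emph{contiguous} if every $I_b$ is an arc of $\ZZ_d$. It is \emph{scrambled} if
\begin{align}\label{eq:scrambled}
\bigg|\frac1d\sum_{i\in\ZZ_d}w_{\tau(i)}\varphi_{\tau(i+j)}-\bar w\bar\varphi\bigg|\le\frac{21}{\sqrt k}
\qquad\text{for all }j\in\ZZ_d\setminus\{0\}\text{ and }\wb,\bphi\in[-1,1]^N .
\end{align}
\end{definition}

\begin{proposition}\label{prop:random}
For fixed $k$ and large $N$, a uniformly random ordering of the coordinates gives a scrambled layout with probability at least $1-e^{-N}$.
\end{proposition}

\subsection{The Interaction Induced by Discretization}\label{sec:interaction}
Let $\sigma>0$ and $\eta\in(0,1/2]$. The Fourier symbols of $\Ab_\sigma$ and $\Qb$ are $a(\theta)=1+2\sigma-2\sigma\cos\theta$ and $q(\theta)=1-\eta/a(\theta)$. For $s\ge1$, put $\Mb_s=\eta\Pb\Qb^{s-1}$. Let $m_s(j)$ and $c_s(j)$ be the Fourier coefficients of
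\[
(1-q)q^{s-1}\qquad\text{and}\qquad\frac{2q^s}{1+q},
\]
respectively, and let $v=v(\eta)\in(1,4/3]$ be the mean of $2/(1+q)$ over the circle. For the standard Gaussian target with exact gradients and $d\to\infty$, these are the impulse response, the stationary space-time covariance, and the stationary variance of \eqref{eq:lssgld}.

\begin{lemma}\label{lem:decay}
Fix $\sigma,\varepsilon>0$. There are $\rho\in(0,1)$ and $c,C>0$ such that for all $\eta\in[\varepsilon,1/2]$, $s\ge1$ and $d$,
\[
\|\Qb\|_2\le\rho,\qquad|m_s(j)|\le C\rho^se^{-c|j|},\qquad|(\Mb_s)_{ij}|\le C\rho^se^{-c\dist(i,j)} .
\]
\end{lemma}
\begin{proof}
On the real axis, $1/2\le q\le1-\varepsilon/(1+4\sigma)$. Hence $q$ is analytic with $|q|\le\rho<1$ on a strip $|\mathrm{Im}\,\theta|\le c$, uniformly in $\eta$. Shifting the contour bounds $m_s(j)$. The last bound follows from $(\Mb_s)_{ij}=\sum_{n\in\ZZ}m_s(j-i+nd)$.
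\end{proof}

\noindent For $\nu\in(0,1]$, let $h(x)=\sin(\nu x)/\nu$. If $X,Y$ are centered and jointly Gaussian, with variances $v_1,v_2$ and covariance $c$, then
\begin{align}\label{eq:cosh}
\EE[h'(X)]=e^{-\nu^2v_1/2},\qquad\EE[h'(X)h'(Y)]=e^{-\nu^2(v_1+v_2)/2}\cosh(\nu^2c).
\end{align}
Accordingly, we define
\begin{align}\label{eq:kernel}
K_s(j)=e^{-\nu^2v}m_s(j)\cosh\big(\nu^2c_s(j)\big),\qquad\alpha_s=K_s(0),\qquad J_s=\sum_{j\ne0}K_s(j),
\end{align}
and $\alpha=\sum_{s\ge1}\alpha_s$, $J=\sum_{s\ge1}J_s$. Since $|c_s(j)|\le1$, Lemma~\ref{lem:decay} shows that these series converge absolutely and are continuous in $\eta$. Also $\alpha_s\ge0$, because $0\le q\le1$.

These numbers are linear responses. Suppose that the Gaussian target is tilted by $e^{\delta h(x_j)}$ for a small $\delta$. Then $\alpha$ measures the effect on the stationary mean of $h(x_j)$, and $J$ measures the total effect on the other coordinates. For \eqref{eq:lsld} the second effect is zero, since tilting one factor of a product measure leaves the others unchanged. It is also zero for SGLD. For LS-SGLD it has a definite sign.

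\begin{proposition}\label{prop:ferro}
For every $\sigma>0$ and $\eta\in(0,1/2]$,
\[
\cJ:=\sum_{s\ge1}\sum_{j\ne0}m_s(j)c_s(j)^2>0 .
\]
Moreover, as $\nu\to0$, we have $\alpha=1+O(\nu^2)$ and $J=\frac12\nu^4\cJ+O(\nu^6)$, uniformly in $\eta\in[\varepsilon,1/2]$ for each $\varepsilon>0$.
\end{proposition}

\section{Main Results}\label{sec:main}
We use the normalization of \citet{wang}, in which the standard Gaussian has constant $2$.

\begin{definition}[Logarithmic Sobolev inequality]
A probability measure $\mu$ satisfies ${\rm LSI}(\lambda)$ if $\Ent_\mu(g^2)\le\lambda\int\|\nabla g\|_2^2\dd\mu$ for all smooth $g$. Here $\Ent_\mu(g^2)=\int g^2\log g^2\dd\mu-\int g^2\dd\mu\,\log\int g^2\dd\mu$.
\end{definition}

\subsection{Slow Mixing for Scrambled Layouts}

\begin{theorem}\label{thm:slow}
Let $\sigma>0$ and $\varepsilon\in(0,1/4]$. There exist an integer $k$, constants $\omega_0,m_*,t_*>0$, and a smooth, even, permutation-invariant $V:\RR^k\to\RR$, equal to $\|\zb\|_2^2/2$ outside a compact set, such that the potential \eqref{eq:product} has the following properties for every $N$.
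\begin{enumerate}
\item[(a)] For every layout, $\pi$ satisfies ${\rm LSI}(5)$, and for all $\xb$,
\[
-\varepsilon\Ib\preceq\nabla^2f(\xb)\preceq(1+\varepsilon)\Ib,\qquad\|\nabla f(\xb)-\xb\|_2\le\varepsilon\min\{\|\xb\|_2,\sqrt d\}.
\]
\item[(b)] For every scrambled layout, every $\eta\in[\varepsilon,1/2]$ and every $\omega\le\omega_0$, LS-SGLD started at $\xb_0=\one$ satisfies
\begin{align}\label{eq:ssb}
\PP\Big(d^{-1}\la\one,\xb_t\ra\ge m_*\ \text{ for all }\ t_*\le t\le e^{N/2}\Big)\ge1-e^{-N/2}.
\end{align}
Consequently, $e^{d/(2k)}\le\tmix\le e^{Cd}$ for all large $N$.
\end{enumerate}
\end{theorem}

\begin{remark}
Both $\pi$ and $\widehat\pi$ have mean zero, so LS-SGLD estimates the posterior mean with no asymptotic bias. By \eqref{eq:ssb}, its estimate nevertheless stays away from zero for an exponentially long time. Starting from $-\one$ gives the opposite sign.
\end{remark}

\begin{remark}
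By part (a), $f$ is dissipative and smooth in the sense of \citet{wang}, with $m=1-\varepsilon$, $b=0$ and $M=1+\varepsilon$. For small $\varepsilon$, the theorem therefore covers step sizes allowed by their condition $\eta\le Cm/M^2$. It does not contradict their Wasserstein bounds, which at a fixed step size contain an error term of order at least $\sqrt d$. It shows that their ergodicity term does not describe how fast the algorithm forgets its initial point.
\end{remark}

\begin{remark}
The lower bound $-\varepsilon\Ib$ cannot be replaced by $0$. In the variable $\Ab_\sigma^{1/2}\xb$, LS-SGLD is the ordinary Langevin algorithm. If $f$ is convex and $\eta\le2/M$, the estimate of \citet{altschuler} bounds the KL divergence at time $t$ between the chains started at $\xb$ and $\xb'$ by $(1+4\sigma)\|\xb-\xb'\|_2^2/(4\eta t)$. With Proposition~\ref{prop:harris}, this gives $\tmix=O(d)$.
\end{remark}

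\subsection{Fast Mixing on the Same Target}
The slowdown uses three ingredients: the layout, the smoothing, and the discretization. The next theorem shows that each is needed.

\begin{theorem}\label{thm:fast}
The potential $V$ in Theorem~\ref{thm:slow} can be chosen so that the following also hold for every $N$.
\begin{enumerate}
\item[(a)] For a contiguous layout and $\eta\in[\varepsilon,1/2]$, LS-SGLD with the same $\sigma$ has $\tmix\le C\log d$.
\item[(b)] For every $\eta\in(0,1/2]$ there is $\sigma_0>0$, independent of $N$, such that LS-SGLD with smoothing parameter $\sigma'\in[0,\sigma_0]$ has $\tmix\le C_\eta\log d$ for every layout. In particular, this holds for SGLD.
\item[(c)] For every layout, LS-LD has $\tmix\le2(1+4\sigma)\log\big(48(1+4\sigma)d\big)$.
\end{enumerate}
\end{theorem}

\noindent Combining both theorems with Proposition~\ref{prop:random} gives Table~\ref{tab} and the following transition.

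\begin{corollary}
Fix this $V$, a step size $\eta\in[\varepsilon,1/2]$ and $\omega\le\omega_0$. For large $N$ and all but a fraction $e^{-d/k}$ of the orderings, the mixing time of LS-SGLD is $O(\log d)$ for smoothing parameters in $[0,\sigma_0]$, and it is $e^{\Theta(d)}$ for smoothing parameter $\sigma$.
\end{corollary}

\begin{table}[ht]
\centering
\caption{Mixing times on the target of Theorem~\ref{thm:slow}.}\label{tab}
\begin{tabular}{lccc}
\toprule
Layout & SGLD & LS-LD & LS-SGLD\\
\midrule
Contiguous & $O(\log d)$ & $O(\log d)$ & $O(\log d)$\\
Scrambled & $O(\log d)$ & $O(\log d)$ & $e^{\Theta(d)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{The Target Density}\label{sec:target}
\subsection{Construction}
Fix $\sigma$ and $\varepsilon$. By Proposition~\ref{prop:ferro} and the continuity of $\cJ$ in $\eta$, we can fix $\nu\in(0,1]$ such that for all $\eta\in[\varepsilon,1/2]$,
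\[
J>0,\qquad0<1/\alpha\le1+\varepsilon/4,\qquad e^{-\nu^2v/2}/(\alpha+J)\ge3/4 .
\]
The map $\eta\mapsto\sqrt{v(\eta)}$ is continuous and strictly increasing, with values above $1$. So $1/(\alpha+J/2)$ is a continuous function of $\sqrt v$ on a compact subinterval of $(1,\infty)$. Approximating it uniformly, we obtain $\kappa\in C_c^\infty((1,\infty))$ with $0\le\kappa\le1+\varepsilon/2$, and a number $\gamma\in(0,1)$, such that $\kappa_\eta:=\kappa(\sqrt{v(\eta)})$ satisfies
\begin{align}\label{eq:window}
\kappa_\eta\alpha\le1-\gamma,\qquad\kappa_\eta(\alpha+J)\ge1+\gamma,\qquad\kappa_\eta e^{-\nu^2v/2}\ge3/4\qquad\text{for all }\eta\in[\varepsilon,1/2].
\end{align}
We extend $\kappa$ by zero to $[0,1]$.

Three parameters remain: $R\ge2$, $\ell\ge1$ and the block size $k$. They are chosen in this order in Appendix~\ref{app:main}. Given $R$, fix an odd function $\phi\in C_c^\infty(\RR)$ with
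\begin{align}\label{eq:phi}
|\phi|\le1,\qquad-\varepsilon/4\le\phi'\le1,\qquad\phi=1\ \text{ on }[1+\gamma/2,R].
\end{align}
Its primitive $\psi(u)=\int_0^u\phi$ is even and bounded. Put $\delta=\ell/\sqrt k$, and for $\zb\in\RR^k$ define
\begin{align}\label{eq:V}
\begin{gathered}
r(\zb)=\frac{\|\zb\|_2}{\sqrt k},\qquad u(\zb)=\frac1{\delta k}\sum_{i=1}^kh(z_i),\\
U(\zb)=\ell^2\kappa\big(r(\zb)\big)\psi\big(u(\zb)\big),\qquad V(\zb)=\frac{\|\zb\|_2^2}2-U(\zb).
\end{gathered}
\end{align}
The function $U$ is smooth, even, permutation-invariant and compactly supported.

\subsection{The Mechanism}
We describe informally what the proof establishes. Regard $\phi(u)$ as the spin of a block. Under LS-SGLD most blocks have $r\approx\sqrt{v(\eta)}$, so the factor $\kappa(r)$ selects the gain $\kappa_\eta$ suited to the step size in use. In a scrambled layout, the neighbors of a coordinate lie in essentially random blocks. The steady states then solve
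\[
u_b\approx\kappa_\eta\alpha\,\phi(u_b)+\kappa_\eta J\cdot\frac1N\sum_{b'}\phi(u_{b'}).
\]
By the first inequality in \eqref{eq:window}, a block cannot hold a spin on its own, so a flipped block is pulled back by the others. By the second, the population as a whole can hold either sign. In a contiguous layout, almost all of $J$ acts within a block, and the blocks flip nearly independently.

\section{Conclusions}\label{sec:concl}
We have shown that the mixing rate of the smoothed diffusion does not control that of LS-SGLD. A preconditioner arbitrarily close to the identity can raise the mixing time on a product target from $O(\log d)$ to $e^{\Theta(d)}$, and whether it does depends on the ordering of the coordinates.

The target is designed for this purpose. Its block size depends on $\sigma$ and $\varepsilon$ and is very large, and we make no claim about how often the effect occurs in practice. Two questions remain open. The first is whether every fixed $V$ mixes rapidly, for all layouts, below some step size independent of $d$. The second is whether small step sizes allow slow mixing when $k=1$. The chain is then a homogeneous one-dimensional system with positive noise, a setting in which the known examples of phase coexistence are very intricate \citep{gacs}.

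\appendix
\section{Missing Proofs in Section~\ref{sec:alg}}

\begin{proof}[Proof of Proposition~\ref{prop:harris}]
Let $W(\xb)=\|\xb\|_\av$, and write \eqref{eq:lssgld} as
\[
\xb_{t+1}=\Qb\xb_t+\eta\Pb\big(\xb_t-\nabla f(\xb_t)-\bzeta_t\big)+\sqrt{2\eta}\,\Pb^{1/2}\beps_t .
\]
With $\rho_0=1-\eta/(1+4\sigma)$, this gives $\EE[W(\xb_{t+1})\mid\xb_t]\le\rho_0W(\xb_t)+2$. Suppose that $W(\xb_t)\le8/(1-\rho_0)$. Given $\xb_t$ and $\bzeta_t$, the next iterate is Gaussian, with covariance $2\eta\Pb$ and a mean of norm at most $C\sqrt d$. Its density is therefore at least $p_0=e^{-Cd}$ times that of $\cN(0,\eta\Pb)$.

Under these drift and minorization conditions, Harris' theorem \citep[Theorems 1.2 and 1.3]{hairer} gives a unique stationary law. It also shows that one step contracts $\int(1+p_0W/4)\,\dd|\mu_1-\mu_2|$ by a factor $1-cp_0$, where $c$ depends only on $\rho_0$. The drift condition gives $\int W\dd\widehat\pi\le2/(1-\rho_0)$, and hence $\tmix\le e^{Cd}$. If $f$ is even, the transition kernel commutes with $\xb\mapsto-\xb$, so $\widehat\pi$ is symmetric by uniqueness.
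\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:random}]
Fix $j\ne0$ and $\wb,\bphi\in\{-1,1\}^N$, and let $Y$ be the average over $i$ in \eqref{eq:scrambled}. Sampling without replacement gives $|\EE Y-\bar w\bar\varphi|\le2/(d-1)$, which is at most $k^{-1/2}$ for large $N$. Exchanging two positions changes $Y$ by at most $8/d$. Azuma's inequality for the martingale that reveals the ordering one position at a time \citep{maurey} gives
\[
\PP\big(|Y-\EE Y|>20/\sqrt k\big)\le2\exp\big(-400d/(128k)\big)\le2e^{-3N}.
\]
By bilinearity it suffices to check \eqref{eq:scrambled} on sign vectors. The failure probability is thus at most $2d\,4^Ne^{-3N}$, which is below $e^{-N}$ for large $N$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ferro}]
Since $\sum_s(1-q)q^{s-1}=1$, the sum $\sum_sm_s(j)$ is $1$ for $j=0$ and $0$ otherwise. The expansions of $\alpha$ and $J$ now follow from $\cosh(\nu^2c)=1+\nu^4c^2/2+O(\nu^8)$ and Lemma~\ref{lem:decay}. It remains to prove $\cJ>0$.
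\medskip

\noindent\emph{Step 1: a closed form.} Let $\theta_1,\theta_2,\theta_3$ be independent uniform angles, and define
\[
\cD[F]=\EE F(\theta_1,\theta_2,-\theta_1-\theta_2)-\EE F(\theta_1,\theta_2,\theta_3).
\]
This functional is invariant under permutations of the arguments, and it vanishes on functions of at most two of them. For a product of smooth functions, $\cD[F_1F_2F_3]=\sum_{j\ne0}\widehat F_1(j)\widehat F_2(j)\widehat F_3(j)$.

Write $q_l=q(\theta_l)$ and $p_l=p(\theta_l)$, where $p=(1+q)/(1-q)=2a/\eta-1>1$. Let $e_1,e_2,e_3$ be the elementary symmetric polynomials in $p_1,p_2,p_3$. Then $1-q_1q_2q_3=2(1+e_2)/\prod_l(p_l+1)$. Summing over $s$ gives $\cJ=\cD[F]$, where
\[
F=\frac{4(1-q_1)q_2q_3}{(1+q_2)(1+q_3)(1-q_1q_2q_3)}=\frac{(p_2^2-1)(p_3^2-1)}{p_2p_3(1+e_2)} .
\]
Put $G=e_1/e_3=\sum_{l<l'}(p_lp_{l'})^{-1}$. The three cyclic permutations of $F$ add up to
\[
\frac{e_2+3-(e_2-1)G}{1+e_2}=1-G+2H,\qquad H:=\frac{1+G}{1+e_2}.
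\]
Since $\cD[1-G]=0$, we obtain $\cJ=\frac23\cD[H]$.
\medskip

\noindent\emph{Step 2: the third mixed derivative.} Regard $H$ and $E=1+e_2$ as functions of $(p_1,p_2,p_3)\in[1,\infty)^3$. Differentiation gives
\[
-\partial_1\frac1E=\frac{p_2+p_3}{E^2},\qquad\partial_1\partial_2\frac1E=\frac{2p_3^2+e_2-1}{E^3},\qquad-\partial_1\partial_2\partial_3\frac1E=\frac{2(e_1e_2-3e_3-2e_1)}{E^4}.
\]
The first two are positive. The third is nonnegative, because $e_1e_2\ge9e_3$ and $e_2\ge3$. The mixed derivatives of $1+G$ also alternate in sign, and $-\partial_lG>0$. The Leibniz rule therefore yields $-\partial_1\partial_2\partial_3H>0$. (As $\eta\to0$, $H$ is asymptotic to $1/e_2$, which is completely monotone by a theorem of \citet{szego}; see also \citet{scott}. We do not need that theorem.)
\medskip

\noindent\emph{Step 3: rearrangement.} Let $p_*=p(\pi)=\max p$. Up to functions of at most two variables, $H(p_1,p_2,p_3)$ equals the integral of $-\partial_1\partial_2\partial_3H$ over $\prod_l[p_l,p_*]$. Let $\chi_y$ be the indicator of the centered arc $\{\theta:p(\theta)\le y\}$. Then
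\[
\cD[H]=\int_{(p(0),p_*)^3}(-\partial_1\partial_2\partial_3H)(y_1,y_2,y_3)\;\cD\big[\chi_{y_1}(\theta_1)\chi_{y_2}(\theta_2)\chi_{y_3}(\theta_3)\big]\,\dd y .
\]
The domain is nonempty because $\sigma>0$, and on it all three arcs have length in $(0,2\pi)$. The overlap $g(\theta)=\EE[\chi_{y_1}(\theta_1)\chi_{y_2}(\theta_1+\theta)]$ is even, continuous, nonincreasing on $[0,\pi]$ and nonconstant. So its average over the third arc exceeds its average over the circle. This says that the last factor in the integrand, which equals $\EE[g\chi_{y_3}]-\EE g\,\EE\chi_{y_3}$, is positive. Hence $\cJ>0$.
\end{proof}

\section{Proof of Main Theory}\label{app:main}
From now on $V$ is given by \eqref{eq:V}, and $\rho$ is the constant in Lemma~\ref{lem:decay}. The symbols $O(\cdot)$ and $o(1)$ refer to $k\to\infty$, with $\sigma,\varepsilon,R,\ell$ and the integer $T$ below held fixed. They are uniform in $N$, the layout, the time, the state and $\eta\in[\varepsilon,1/2]$. We write $\cU(\xb)=\sum_bU(\xb_{I_b})$, so that \eqref{eq:lssgld} becomes
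\begin{align}\label{eq:rec}
\xb_{t+1}=\Qb\xb_t+\eta\Pb\big(\nabla\cU(\xb_t)-\bzeta_t\big)+\sqrt{2\eta}\,\Pb^{1/2}\beps_t .
\end{align}
The first two lemmas describe a single block.

\begin{lemma}\label{lem:deriv}
With errors measured in the Euclidean and operator norms,
\[
\nabla U(\zb)=\delta\kappa(r)\phi(u)h'(\zb)+O(k^{-1/2}),\qquad\nabla^2U(\zb)=\kappa(r)\phi'(u)\frac{h'(\zb)h'(\zb)^\top}k+O(k^{-1/2}).
\]
In particular, for large $k$ we have $\|\nabla U\|_2\le3\ell$ and $-\varepsilon\Ib\preceq\nabla^2U\preceq(1+\varepsilon)\Ib$.
\end{lemma}

\begin{lemma}\label{lem:lsi}
For large $k$, the measure $\mu\propto e^{-V}$ satisfies ${\rm LSI}(5)$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:slow}}
Set
\[
u_b(t)=u(\xb_{t,I_b}),\qquad\phi_b(t)=\phi(u_b(t)),\qquad\bar\phi(t)=\frac1N\sum_b\phi_b(t),\qquad F_t=\frac{e^{-\nu^2v/2}(1-\eta)^t}\delta .
\]
The number $F_t$ is the remaining influence of the initial point. The next lemma reduces LS-SGLD to an approximate recursion for the spins.

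\begin{lemma}\label{lem:mf}
For each integer $T\ge1$ there is a constant $C_T$, depending only on $T$, with the following property. Fix $R$ and $\ell$, let $k$ be sufficiently large, and put $\vartheta=5\rho^T/(1-\rho)+C_T/\ell$. Suppose that the layout is scrambled, $\eta\in[\varepsilon,1/2]$, $\omega\le\delta^2$ and $\xb_0=\one$. If $F_t\le R$, then $t\ge T$, and with probability at least $1-e^{-N}$ both of the following hold:
\begin{gather}
\frac1N\sum_{b=1}^N\bigg|u_b(t)-F_t-\kappa_\eta\sum_{s=1}^T\big[\alpha_s\phi_b(t-s)+J_s\bar\phi(t-s)\big]\bigg|\le\vartheta,\label{eq:mf}\\
\frac{\la\one,\xb_t\ra}{\delta d}\ge\kappa_\eta e^{-\nu^2v/2}\sum_{s=1}^T\eta(1-\eta)^{s-1}\bar\phi(t-s)-\vartheta .\label{eq:mean}
\end{gather}
\end{lemma}

\noindent We use it to show that a small fraction of wrong spins stays small. This type of induction is familiar from fault-tolerant memories and expander codes \citep{taylor,sipser}.

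\begin{proof}[Proof of Theorem~\ref{thm:slow}]
\emph{Choice of parameters.} By Lemma~\ref{lem:decay}, there is $S\ge1$ such that $\kappa_\eta\sum_s(\alpha_s+|J_s|)\le S$ for all $\eta\in[\varepsilon,1/2]$. Put $D_0=\gamma/(4S)\le1/4$. Choose $T$ so that for all these $\eta$,
\[
\frac{5\rho^T}{1-\rho}\le\frac{\gamma D_0}2,\qquad\kappa_\eta\sum_{s>T}(\alpha_s+|J_s|)\le\frac\gamma4,\qquad(1-\varepsilon)^T\le\frac19 .
\]
Set $R=2^T(S+2)+S$. Choose $\ell\ge1$ with $C_T/\ell\le\gamma D_0/2$, so that $\vartheta\le\gamma D_0$. Finally take $k$ large, and set $\omega_0=\delta^2$, $m_*=\delta/4$ and $t_*=T+\lceil\varepsilon^{-1}\log(1/\delta)\rceil$.
\medskip

\noindent\emph{Part (a).} The Hessian bounds follow from Lemma~\ref{lem:deriv}. For large $k$ we have $\|\nabla U\|_2\le3\ell\le\varepsilon\sqrt k$, and $\nabla U(\zb)=0$ when $\|\zb\|_2\le\sqrt k$. Summing squares over the blocks gives the gradient bound. The inequality ${\rm LSI}(5)$ follows from Lemma~\ref{lem:lsi} by tensorization \citep{bakry}.
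\medskip

\noindent\emph{Part (b).} Let $t_0$ be the first time with $F_t\le2^T(S+2)$. For large $k$ we have $1\le t_0\le t_*-T$. By a union bound, with probability at least $1-e^{-N/2}$, the inequalities \eqref{eq:mf} and \eqref{eq:mean} hold for all $t\in[t_0,e^{N/2}]$. On this event, we prove by induction that
\[
D(t):=1-\bar\phi(t)\le D_0\qquad\text{for all }t\in[t_0,e^{N/2}].
\]

First let $t_0\le t<t_0+T$. Since $F_{t+1}\ge F_t/2$, we have $S+2\le F_t\le2^T(S+2)$. Thus the number subtracted from $u_b(t)$ in \eqref{eq:mf} lies in $[2,R]$, where $\phi=1$. As $\phi$ is $1$-Lipschitz, $D(t)\le\vartheta\le D_0$.

Now let $t\ge t_0+T$, and suppose that $D(t-s)\le D_0$ for $1\le s\le T$. Define
\[
u^*=F_t+\kappa_\eta\sum_{s=1}^T\big[\alpha_s+J_s\bar\phi(t-s)\big].
\]
By \eqref{eq:window}, $u^*\ge1+\gamma-\gamma/4-SD_0=1+\gamma/2$. Also $u^*\le F_t+S\le R$. Hence $\phi(u^*)=1$. Using \eqref{eq:mf}, $\alpha_s\ge0$ and \eqref{eq:window}, we get
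\[
D(t)\le\frac1N\sum_b|u_b(t)-u^*|\le\vartheta+\kappa_\eta\sum_{s=1}^T\alpha_sD(t-s)\le\gamma D_0+(1-\gamma)D_0=D_0 .
\]
This completes the induction.

For $t_*\le t\le e^{N/2}$, the right side of \eqref{eq:mean} is now at least $\frac34\cdot\frac89\cdot\frac34-\frac14=\frac14$. This proves \eqref{eq:ssb}. By Proposition~\ref{prop:harris}, $\widehat\pi$ gives mass at most $1/2$ to $\{\la\one,\xb\ra>0\}$. For large $N$, the total variation distance at time $\lfloor e^{N/2}\rfloor$ is therefore at least $1/2-e^{-N/2}>1/4$. This distance is nonincreasing in time, so $\tmix\ge e^{N/2}$. The upper bound is part of Proposition~\ref{prop:harris}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fast}}
Even in a contiguous layout, the part of $\Pb$ that couples different blocks is not small in operator norm. What is small is its action on differences of the force $\nabla U$. To express this, consider any smoothing parameter and any $\varrho\in[\|\Qb\|_2,1)$. For $\gb\in\RR^{I_b}$, extended by zero, define
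\[
\Lambda_b(\gb)=\sup_{s\ge0}\varrho^{-s}\sum_{i\notin I_b}\big|(\Qb^s\Pb\gb)_i\big|,\qquad\Gamma=\max_b\ \sup_{\zb}\ \sup_{\|\yb\|_2\le1}\Lambda_b\big(\nabla^2U(\zb)\yb\big).
\]
Each $\Lambda_b$ is a seminorm, and $\Gamma$ measures how much of a force difference leaks out of its block.

\begin{lemma}\label{lem:coupling}
Suppose that $\eta\in(0,1/2]$, $\|\nabla U\|_2\le3\ell\le\sqrt k$ and $\|\nabla^2U\|_2\le2$. There is $\Gamma_0>0$, depending only on $\varrho$ and $\ell$, such that $\Gamma\le\Gamma_0$ implies $\tmix\le C\log d$. The constant $C$ depends only on $\varrho$, $\ell$, $\eta$ and the smoothing parameter.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
\emph{Part (a).} Take $\varrho=\rho$. If $I_b$ is an arc, at most $2n$ pairs $(i,j)$ with $i\notin I_b$ and $j\in I_b$ are at distance $n$. Since $\Qb^s\Pb=\Mb_{s+1}/\eta$, Lemma~\ref{lem:decay} gives $\Lambda_b(\gb)\le C\|\gb\|_\infty$, with $C$ independent of $k$. By Lemma~\ref{lem:deriv} and $|h'|\le1$, we have $\|\nabla^2U(\zb)\yb\|_\infty=O(k^{-1/2})$ for $\|\yb\|_2\le1$. So $\Gamma=O(k^{-1/2})$, while $\Gamma_0$ does not depend on $k$. As $k$ is chosen last, Lemma~\ref{lem:coupling} applies.
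\medskip

\noindent\emph{Part (b).} Let $\sigma'\le1/8$, $\Pb=\Ab_{\sigma'}^{-1}$ and $\varrho=1-\eta/4$, so that $\|\Qb\|_2\le\varrho$. Diagonal dominance gives $\|\Pb\|_{1\to1}\le1$. Hence $\|\Pb-\Ib\|_{1\to1}=\|\Pb(\Ib-\Ab_{\sigma'})\|_{1\to1}\le4\sigma'$. Expanding in powers of $\Pb-\Ib$,
\begin{align*}
\|\Qb^s\Pb-(1-\eta)^s\Ib\|_{1\to1}&\le(1-\eta+4\eta\sigma')^s(1+4\sigma')-(1-\eta)^s\\
&\le4\sigma'(1+s)(1-\eta/2)^{s-1}\le C_\eta\sigma'\varrho^s .
\end{align*}
Therefore $\Lambda_b(\gb)\le C_\eta\sigma'\|\gb\|_1$ and $\Gamma\le2C_\eta\sigma'\sqrt k$ for every layout. Lemma~\ref{lem:coupling} applies when $\sigma'$ is small.
\medskip

\noindent\emph{Part (c).} Put $s=1+4\sigma$, and let $p_t$ be the density of $\bX_t$. By Theorem~\ref{thm:slow}(a), $\la\xb,\nabla f(\xb)\ra\ge0$. It\^o's formula then gives $\frac{\dd}{\dd t}\EE\la\bX_t,\Ab_\sigma\bX_t\ra\le2d$, so $\EE\|\bX_s\|_2^2\le3sd$.

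Let $\widetilde p_s$ be the density at time $s$ of \eqref{eq:lsld} with $f$ replaced by $\|\xb\|_2^2/2$. It is Gaussian with covariance $\Ib-e^{-2s\Pb}\succeq(1-e^{-2})\Ib$, so $\widetilde p_s\le1$. Girsanov's theorem and $\|\nabla\cU\|_2^2\le d$ give
\[
\int p_s\log p_s\le D_{KL}(p_s\|\widetilde p_s)\le sd/4 .
\]
Since $\|\xb\|_2^2/4\le f(\xb)\le\|\xb\|_2^2$, we have $-\log\pi(\xb)\le\|\xb\|_2^2+2d$. Thus $D_{KL}(p_s\|\pi)\le6sd$. The Fokker--Planck equation and ${\rm LSI}(5)$ yield
\[
\frac{\dd}{\dd t}D_{KL}(p_t\|\pi)=-\int\Big\|\Pb^{1/2}\nabla\log\frac{p_t}\pi\Big\|_2^2p_t\le-\frac4{5s}D_{KL}(p_t\|\pi).
\]
The divergence is therefore at most $1/8$ at time $s+\frac{5s}4\log(48sd)\le2s\log(48sd)$. Pinsker's inequality completes the proof.
\end{proof}

\section{Proof of Lemmas in Appendix~\ref{app:main}}

\subsection{Proof of Lemma~\ref{lem:deriv}}
\begin{proof}
We have $\nabla u=h'(\zb)/(\ell\sqrt k)$, so $\|\nabla u\|_2\le1/\ell$ and $\|\nabla^2u\|_2\le1/(\ell\sqrt k)$. On the support of $U$ we have $r>1$, so $\|\nabla r\|_2=k^{-1/2}$ and $\|\nabla^2r\|_2\le1/k$. Now
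\begin{align*}
\ell^{-2}\nabla U&=\kappa\phi\nabla u+\kappa'\psi\nabla r,\\
\ell^{-2}\nabla^2U&=\kappa\phi'\nabla u\nabla u^\top+\kappa\phi\nabla^2u+\kappa'\phi(\nabla u\nabla r^\top+\nabla r\nabla u^\top)+\kappa''\psi\nabla r\nabla r^\top+\kappa'\psi\nabla^2r .
\end{align*}
In each line, all terms after the first are $O(k^{-1/2})$. The final claims follow from $\|h'(\zb)\|_2^2\le k$, $|\kappa\phi|\le2$ and $-\varepsilon/2\le\kappa\phi'\le1+\varepsilon/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lsi}}
We use three standard facts \citep{bakry}. The measure $\mu_0=\cN(0,\Ib)$ satisfies ${\rm LSI}(2)$. It satisfies the Poincar\'e inequality with constant $1$. Every probability measure $\mu$ satisfies Rothaus' inequality $\Ent_\mu(g^2)\le\Ent_\mu((g-\int g\,\dd\mu)^2)+2\Var_\mu(g)$.

\begin{proof}
Write $\mu=Z^{-1}e^U\mu_0$. There are $L$ and $r_0>1$, independent of $k$, such that $|U|\le L$, $\|\nabla U\|_2\le L$, and $U$ is supported in $\Omega=\{\|\zb\|_2\ge r_0\sqrt k\}$. The law of large numbers gives $\mu_0(\Omega)=o(1)$. Hence $Z=1+o(1)$ and $\mu(\Omega)=o(1)$.

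It suffices to consider smooth bounded $g$ with bounded gradient. Normalize $\int g^2\dd\mu=1$, and put
\[
\cE=\int\|\nabla g\|_2^2\dd\mu,\qquad p=\int_\Omega g^2\dd\mu,\qquad g_0=Z^{-1/2}e^{U/2}g .
\]
Then $\int g_0^2\dd\mu_0=1$ and $\|\nabla g_0\|_{L^2(\mu_0)}\le\sqrt\cE+L\sqrt p/2$. By ${\rm LSI}(2)$,
\[
\Ent_\mu(g^2)=\Ent_{\mu_0}(g_0^2)-\int Ug^2\dd\mu+\log Z\le2.1\,\cE+C_Lp+o(1).
\]
The variational formula for entropy, tested on the indicator of $\Omega$ times $\log(1/\mu(\Omega))$, gives $p\log(1/\mu(\Omega))\le\Ent_\mu(g^2)+\log2$. Combining the two bounds, we obtain, uniformly in $g$,
\begin{align}\label{eq:defective}
\Ent_\mu(g^2)\le2.2\,\cE+o(1),\qquad p\le o(1)\,(1+\cE).
\end{align}

Suppose in addition that $\int g\,\dd\mu=0$ and $\cE\le1$. Then $p=o(1)$. By the Cauchy--Schwarz inequality on $\Omega$,
\[
\int g_0\dd\mu_0=\sqrt Z\int g\,(e^{-U/2}-1)\dd\mu=o(1).
\]
The Poincar\'e inequality for $\mu_0$ now gives $1-o(1)\le(\sqrt\cE+o(1))^2$. It follows that, for large $k$, every $g$ satisfies $\Var_\mu(g)\le1.1\int\|\nabla g\|_2^2\dd\mu$. Finally, apply Rothaus' inequality, and use \eqref{eq:defective} for the centered and normalized function. This gives a logarithmic Sobolev constant of at most $2.2+1.1\,(2+o(1))\le5$.
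\end{proof}

\subsection{Proof of Lemma~\ref{lem:mf}}
\begin{proof}
For $\wb\in\RR^N$, let $\wb^\tau\in\RR^d$ have entries $w_{\tau(i)}$. Let $\bm\phi(t)=(\phi_b(t))_{b\in[N]}$.
\medskip

\noindent\emph{Step 1: comparison with a Gaussian chain.} Let $\tilde\xb_0=0$ and $\tilde\xb_{t+1}=\Qb\tilde\xb_t+\sqrt{2\eta}\,\Pb^{1/2}\beps_t$, with the same $\beps_t$ as in \eqref{eq:rec}. Since $\Qb\one=(1-\eta)\one$,
\begin{align}\label{eq:duhamel}
\xb_t=\tilde\xb_t+(1-\eta)^t\one+\delta\yb_t,\qquad\yb_t=\frac1\delta\sum_{s=1}^t\Mb_s\big(\nabla\cU(\xb_{t-s})-\bzeta_{t-s}\big).
\end{align}
We have $\|\nabla\cU\|_\av\le3\delta$, $\|\bzeta_t\|_\av\le\delta^2\le\delta$ and $\|\Mb_s\|_2\le\rho^{s-1}$. So $\|\yb_t\|_\av\le4/(1-\rho)$ at all times, and the terms with $s>T$ contribute at most $4\rho^T/(1-\rho)$.

Fix $t$ with $F_t\le R$. Then $2^{-t}\le(1-\eta)^t\le3R\delta$. Thus $t\to\infty$ as $k\to\infty$, and in particular $t\ge T$. It also follows that
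\begin{align}\label{eq:close}
\|\xb_{t-s}-\tilde\xb_{t-s}\|_\av=O(\delta)\qquad\text{for }0\le s\le T.
\end{align}

The Gaussian chain is centered, and its law is invariant under rotations of $\ZZ_d$. With $\bm\Sigma=2(\Ib+\Qb)^{-1}\preceq2\Ib$, its covariances are
\[
\EE[\tilde\xb_t\tilde\xb_{t-s}^\top]=\Qb^s(\Ib-\Qb^{2(t-s)})\bm\Sigma .
\]
The entries of $\Mb_s$, $\Qb^s\bm\Sigma$ and $\bm\Sigma$ are Riemann sums for the Fourier coefficients of their symbols. Since $d\ge k\to\infty$ and $t\to\infty$, each coordinate of $\tilde\xb_{t-s}$, $0\le s\le T$, has variance $v+o(1)$. For $1\le s\le T$ define
\[
\widetilde K_s(j)=(\Mb_s)_{0j}\,\EE\big[h'(\tilde x_{t,0})h'(\tilde x_{t-s,j})\big]\quad\text{for }-d/2<j\le d/2,
\]
and $\widetilde K_s(j)=0$ for other integers $j$. By \eqref{eq:cosh}, $\widetilde K_s(j)=K_s(j)+o(1)$ for each fixed $j$. Lemma~\ref{lem:decay} bounds both kernels by $Ce^{-c|j|}$, so
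\begin{align}\label{eq:l1}
\sum_j|\widetilde K_s(j)-K_s(j)|=o(1).
\end{align}

\noindent\emph{Step 2: concentration, uniformly over the spins.} For $\wb,\bphi\in[-1,1]^N$, consider the quantities
\begin{gather}
\frac1d\la\one,\tilde\xb_t\ra,\qquad\frac1d\la\wb^\tau,h(\tilde\xb_t)\ra,\label{eq:f1}\\
\frac1d\la\wb^\tau,h'(\tilde\xb_{t-s})\ra,\qquad\frac1N\sum_bw_b\,r(\tilde\xb_{t-s,I_b})\qquad(0\le s\le T),\label{eq:f2}\\
\frac1d\Big\la\wb^\tau\odot h'(\tilde\xb_t),\,\Mb_s\big(\bphi^\tau\odot h'(\tilde\xb_{t-s})\big)\Big\ra\qquad(1\le s\le T).\label{eq:f3}
\end{gather}
Since $|h'|,|h''|\le1$, each is a $2d^{-1/2}$-Lipschitz function of the Gaussian vector $(\tilde\xb_{t-s})_{0\le s\le T}$. The covariance of this vector is at most $2(T+1)\Ib$. By Gaussian concentration, each quantity deviates from its mean by more than $C_T/\sqrt k$ with probability at most $2\exp(-C_T^2N/(16(T+1)))$.

There are at most $(3T+4)4^N$ such quantities with $\wb,\bphi\in\{-1,1\}^N$. Choose $C_T$ so that the union bound is at most $e^{-N}$ for all $N\ge1$, and work on the complementary event. The deviations are affine in $\wb$ and in $\bphi$ separately, so they are at most $C_T/\sqrt k$ for \emph{all} $\wb,\bphi\in[-1,1]^N$. We may therefore substitute vectors that depend on the trajectory.

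We next compute the means. Those in \eqref{eq:f1} vanish, because $h$ is odd. The first mean in \eqref{eq:f2} is $e^{-\nu^2v/2}\bar w+o(1)$ by \eqref{eq:cosh}. The second is $\sqrt v\,\bar w+o(1)$, since $\EE r^2=v+o(1)$ and the Gaussian Poincar\'e inequality gives $\Var(r)\le2/k$. By \eqref{eq:scrambled} and \eqref{eq:l1}, the mean of \eqref{eq:f3} is
\begin{align}\label{eq:f3mean}
\sum_j\widetilde K_s(j)\,\frac1d\sum_iw_{\tau(i)}\varphi_{\tau(i+j)}=\frac{\alpha_s}N\la\wb,\bphi\ra+J_s\bar w\bar\varphi+o(1).
\end{align}
This is the only place where the layout matters.
\medskip

\noindent\emph{Step 3: the force.} In the second quantity of \eqref{eq:f2}, let $w_b$ be the sign of $r(\tilde\xb_{t-s,I_b})-\sqrt v$. Together with \eqref{eq:close}, this gives $N^{-1}\sum_b|r(\xb_{t-s,I_b})-\sqrt v|=o(1)$. As $\kappa$ is bounded and Lipschitz,
\[
\frac1N\sum_b\big|\kappa(r(\xb_{t-s,I_b}))-\kappa_\eta\big|^2=o(1).
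\]
By Lemma~\ref{lem:deriv} and \eqref{eq:close}, it follows that
\[
\big\|\delta^{-1}\nabla\cU(\xb_{t-s})-\kappa_\eta\,\bm\phi(t-s)^\tau\odot h'(\tilde\xb_{t-s})\big\|_\av=o(1).
\]
Inserting this into \eqref{eq:duhamel} and using $\|\bzeta_{t-s}\|_\av/\delta\le\delta$, we obtain
\begin{align}\label{eq:y}
\bigg\|\yb_t-\kappa_\eta\sum_{s=1}^T\Mb_s\big(\bm\phi(t-s)^\tau\odot h'(\tilde\xb_{t-s})\big)\bigg\|_\av\le\frac{4\rho^T}{1-\rho}+o(1).
\end{align}

\noindent\emph{Step 4: conclusion.} Let $\wb\in[-1,1]^N$, and expand $h$ around $\tilde\xb_t$. By \eqref{eq:duhamel},
\begin{align*}
\frac1N\sum_bw_bu_b(t)&=\frac{\la\wb^\tau,h(\xb_t)\ra}{\delta d}\\
&=\frac{\la\wb^\tau,h(\tilde\xb_t)\ra}{\delta d}+\frac{(1-\eta)^t}\delta\cdot\frac{\la\wb^\tau,h'(\tilde\xb_t)\ra}d+\frac{\la\wb^\tau\odot h'(\tilde\xb_t),\yb_t\ra}d+O(\delta).
\end{align*}
Here the remainder is at most $\|\xb_t-\tilde\xb_t\|_\av^2/(2\delta)$, which is $O(\delta)$ by \eqref{eq:close}. The first term has absolute value at most $C_T/(\delta\sqrt k)=C_T/\ell$. The second is $F_t\bar w+o(1)$, because $(1-\eta)^t/\delta\le3R$. By \eqref{eq:y} and \eqref{eq:f3mean}, the third is within $4\rho^T/(1-\rho)+o(1)$ of
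\[
\frac{\kappa_\eta}N\sum_bw_b\sum_{s=1}^T\big[\alpha_s\phi_b(t-s)+J_s\bar\phi(t-s)\big].
\]
Take $k$ so large that the $o(1)$ and $O(\delta)$ terms total at most $\rho^T/(1-\rho)$. Choosing $w_b$ to be the sign of the $b$-th residual in \eqref{eq:mf} proves \eqref{eq:mf}.

For \eqref{eq:mean}, pair \eqref{eq:duhamel} with $\one/(\delta d)$. The Gaussian term is at least $-C_T/\ell$, and the term from the initial point is positive. For the last term, use \eqref{eq:y}, the identity $\Mb_s\one=\eta(1-\eta)^{s-1}\one$, and the first quantity of \eqref{eq:f2} with $\wb=\bm\phi(t-s)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:coupling}}
\begin{proof}
\emph{Step 1: the coupling.} Since $\Pb^2\preceq\Pb$, we may realize \eqref{eq:rec} as
\[
\xb_{t+1}=\Qb\xb_t+\Pb\wb_t+\bm n_t,\qquad\wb_t=\eta\nabla\cU(\xb_t)+\sqrt{2\eta}\,\bm\xi_t .
\]
Here $\bm\xi_t$ is standard Gaussian. The vector $\bm n_t$ is independent of $\bm\xi_t$, and it is the sum of $-\eta\Pb\bzeta_t$ and an independent $\cN(0,2\eta(\Pb-\Pb^2))$ vector. The blocks of $\wb_t$ are independent given $\xb_t$.

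Run a second copy $\xb'_t$ with the same $\bm n_t$. Couple $\wb_{t,I_b}$ with $\wb'_{t,I_b}$ by the maximal reflection coupling \citep{eberlemajka}, independently over $b$. In this coupling, the two Gaussian vectors agree with the largest possible probability. Otherwise they are mirror images in the hyperplane that bisects their means, each lying on the side of its own mean. Put
\[
\bDelta_t=\xb_t-\xb_t',\qquad\eb_{t,b}=\wb_{t,I_b}-\wb'_{t,I_b},\qquad\gb_{t,b}=\eta\big(\nabla U(\xb_{t,I_b})-\nabla U(\xb'_{t,I_b})\big).
\]
Let $\EE_t$ and $\PP_t$ be conditional on the history up to time $t$. Then $\eb_{t,b}$ is a nonnegative multiple of $\gb_{t,b}$, and $\EE_t\eb_{t,b}=\gb_{t,b}$. Moreover,
\[
\PP_t(\eb_{t,b}=0)=2\Phi\big(-\|\gb_{t,b}\|_2/\sqrt{8\eta}\big),
\]
where $\Phi$ is the standard normal distribution function. We also have $\|\gb_{t,b}\|_2\le\eta\min\{2\|\bDelta_{t,I_b}\|_2,6\ell\}$, and $-\log(2\Phi(-y))\le Cy$ on bounded intervals of $y\ge0$. Hence there is $L\ge1$, depending only on $\ell$, such that
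\begin{align}\label{eq:one}
\begin{gathered}
\PP_t(\eb_{t,b}=0)\ge e^{-L\|\bDelta_{t,I_b}\|_2},\qquad\EE_t\|\eb_{t,b}\|_2\le L\min\{1,\|\bDelta_{t,I_b}\|_2\},\\
\EE_t\Lambda_b(\eb_{t,b})=\Lambda_b(\gb_{t,b})\le\Gamma\|\bDelta_{t,I_b}\|_2 .
\end{gathered}
\end{align}

\noindent\emph{Step 2: local and leaked discrepancies.} We have $\bDelta_t=\Qb^t\bDelta_0+\sum_{s<t}\sum_b\Qb^{t-1-s}\Pb\eb_{s,b}$. Define $a_b(0)=0$, $Z(0)=\sqrt N\|\bDelta_0\|_2$, and
\[
a_b(t+1)=\varrho\,a_b(t)+\|\eb_{t,b}\|_2,\qquad Z(t+1)=\varrho Z(t)+\sum_b\Lambda_b(\eb_{t,b}).
\]
The terms of $\bDelta_{t,I_b}$ that come from the vectors $\eb_{s,b}$ of block $b$ itself have total norm at most $a_b(t)$. Let $z_b(t)$ be the sum of the norms of the other terms. By the definition of $\Lambda_b$,
\begin{align}\label{eq:split}
\|\bDelta_{t,I_b}\|_2\le a_b(t)+z_b(t),\qquad\sum_bz_b(t)\le Z(t).
\end{align}
Put $Y(t)=\sum_ba_b(t)+Z(t)$. Then $\|\bDelta_t\|_2\le Y(t)$, and \eqref{eq:one} gives $\EE_tZ(t+1)\le\varrho Z(t)+\Gamma Y(t)$.
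\medskip

\noindent\emph{Step 3: a concave Lyapunov function.} Let $B=2L/(1-\varrho)$, $\iota=e^{-B^2}$ and $G(a)=1-e^{-Ba}+\iota a$. Abbreviate $a=a_b(t)$, $z=z_b(t)$ and $a^+=a_b(t+1)$. By \eqref{eq:one}, \eqref{eq:split} and $B\varrho=B-2L$,
\begin{gather*}
\EE_te^{-Ba^+}\ge e^{-B\varrho a-L(a+z)}\ge e^{-(B-L)a}-Lz\ge e^{-Ba}(1+La)-Lz,\\
\EE_ta^+\le\varrho a+L\min\{1,a\}+Lz .
\end{gather*}
Therefore
\[
G(a)-\EE_tG(a^+)\ge Lae^{-Ba}+\iota\big[(1-\varrho)a-L\min\{1,a\}\big]-2Lz\ge\frac{\iota(1-\varrho)}2a-2Lz .
\]
For the last inequality, use $e^{-Ba}\ge\iota$ when $a\le B$, and $L\le(1-\varrho)a/2$ when $a\ge B$.

Set $\mathcal V_t=\sum_bG(a_b(t))+2BZ(t)$ and $\Gamma_0=\iota(1-\varrho)/(8B)$. Since $2B(1-\varrho)=4L$, for $\Gamma\le\Gamma_0$ we get
\[
\mathcal V_t-\EE_t\mathcal V_{t+1}\ge\frac{\iota(1-\varrho)}2\sum_ba_b(t)+2LZ(t)-2B\Gamma Y(t)\ge\frac{\iota(1-\varrho)}4Y(t).
\]
As $\iota Y(t)\le\mathcal V_t\le2BY(t)$, it follows that $\EE\|\bDelta_t\|_2\le Ce^{-ct}\sqrt N\,\EE\|\bDelta_0\|_2$.
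\medskip

\noindent\emph{Step 4: total variation.} Let $\|\xb_0\|_\av\le1$ and $\xb_0'\sim\widehat\pi$. By Proposition~\ref{prop:harris}, $\EE\|\bDelta_0\|_2\le C\sqrt d$. Given $\xb_t$, $\xb_t'$ and a common $\bzeta_t$, one step of \eqref{eq:rec} produces two Gaussians with covariance $2\eta\Pb$, whose means differ by at most $2\|\bDelta_t\|_2$. Their total variation distance is at most $C\|\bDelta_t\|_2$. Thus the law of $\xb_{t+1}$ is within $Cde^{-ct}$ of $\widehat\pi$, which proves the lemma.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Altschuler and Talwar(2022)]{altschuler} J.~M. Altschuler and K.~Talwar. Resolving the mixing time of the Langevin algorithm to its stationary distribution for log-concave sampling. arXiv:2210.08448, 2022.
\bibitem[Bakry et~al.(2014)]{bakry} D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
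\bibitem[Bandeira et~al.(2022)]{bandeira} A.~S. Bandeira, A.~Maillard, R.~Nickl, and S.~Wang. On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. arXiv:2209.02001, 2022.
\bibitem[Batrouni et~al.(1985)]{batrouni} G.~G. Batrouni, G.~R. Katz, A.~S. Kronfeld, G.~P. Lepage, B.~Svetitsky, and K.~G. Wilson. Langevin simulations of lattice field theories. \emph{Phys. Rev. D}, 32:2736, 1985.
\bibitem[Bou-Rabee(2026)]{bourabee} N.~Bou-Rabee. Provable non-acceleration of standard Strang splittings of kinetic Langevin dynamics. arXiv:2608.25279, 2026.
\bibitem[Cao et~al.(2026)]{cao} D.~Y. Cao, A.~Y. Chen, K.~Sridharan, and Y.~Wu. On the robustness of Langevin dynamics to score function error. arXiv:2603.11319, 2026.
\bibitem[Daeijavad and Asoodeh(2026)]{daeijavad} A.~Daeijavad and S.~Asoodeh. Exponentially sharp mixing bounds for non-convex projected Langevin Monte Carlo. arXiv:2612.19641, 2026.
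\bibitem[De~Sa et~al.(2016)]{desa} C.~De~Sa, K.~Olukotun, and C.~R\'e. Ensuring rapid mixing and low bias for asynchronous Gibbs sampling. In \emph{ICML}, 2016.
\bibitem[Eberle(2016)]{eberle} A.~Eberle. Reflection couplings and contraction rates for diffusions. \emph{Probab. Theory Related Fields}, 166:851--886, 2016.
\bibitem[Eberle and Majka(2019)]{eberlemajka} A.~Eberle and M.~B. Majka. Quantitative contraction rates for Markov chains on general state spaces. \emph{Electron. J. Probab.}, 24, 2019.
\bibitem[G\'acs(2001)]{gacs} P.~G\'acs. Reliable cellular automata with self-organization. \emph{J. Stat. Phys.}, 103:45--267, 2001.
\bibitem[Hairer and Mattingly(2011)]{hairer} M.~Hairer and J.~C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, 109--117, 2011.
\bibitem[Hird and Livingstone(2023)]{hird} M.~Hird and S.~Livingstone. Quantifying the effectiveness of linear preconditioning in Markov chain Monte Carlo. arXiv:2312.04898, 2023.
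\bibitem[Kronfeld(1993)]{kronfeld} A.~S. Kronfeld. Dynamics of Langevin simulations. \emph{Prog. Theor. Phys. Suppl.}, 111:293, 1993.
\bibitem[Maurey(1979)]{maurey} B.~Maurey. Construction de suites sym\'etriques. \emph{C. R. Acad. Sci. Paris}, 288:679--681, 1979.
\bibitem[Osher et~al.(2018)]{osher} S.~Osher, B.~Wang, P.~Yin, X.~Luo, F.~Barekat, M.~Pham, and A.~Lin. Laplacian smoothing gradient descent. arXiv:1806.06317, 2018.
\bibitem[Scott and Sokal(2014)]{scott} A.~D. Scott and A.~D. Sokal. Complete monotonicity for inverse powers of some combinatorially defined polynomials. \emph{Acta Math.}, 213:323--392, 2014.
\bibitem[Sipser and Spielman(1996)]{sipser} M.~Sipser and D.~A. Spielman. Expander codes. \emph{IEEE Trans. Inform. Theory}, 42:1710--1722, 1996.
\bibitem[Szeg\H{o}(1933)]{szego} G.~Szeg\H{o}. \"Uber gewisse Potenzreihen mit lauter positiven Koeffizienten. \emph{Math. Z.}, 37:674--688, 1933.
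\bibitem[Taylor(1968)]{taylor} M.~G. Taylor. Reliable information storage in memories designed from unreliable components. \emph{Bell Syst. Tech. J.}, 47:2299--2337, 1968.
\bibitem[Vempala and Wibisono(2019)]{vempala} S.~S. Vempala and A.~Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. arXiv:1903.08568, 2019.
\bibitem[Wang et~al.(2019)]{wang} B.~Wang, D.~Zou, Q.~Gu, and S.~J. Osher. Laplacian smoothing stochastic gradient Markov chain Monte Carlo. arXiv:1911.00782, 2019.
\bibitem[Welling and Teh(2011)]{welling} M.~Welling and Y.~W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. In \emph{ICML}, 2011.
\end{thebibliography}

\end{document}
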